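\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[small,bf]{caption}
\usepackage{amsmath,amssymb,bm,dsfont,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathds{1}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\chisq}{\chi^2_{\bm{\beta}\|\mathbf{p}}}

\title{A Short Convergence Proof for Quantized Federated Learning\\ under Transmission Outage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

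\maketitle

\begin{abstract}
In wireless federated learning (FL), the server averages only those quantized updates that survive the uplink. Wang, Xu, Shi and Chang bounded the convergence rate of this scheme for non-convex losses under quantization error (QE) and client-dependent transmission outage (TO). Their proof enumerates the possible sets of received updates and estimates the resulting cross terms. In this paper, we replace that computation by one variance inequality for the received average, which follows in a few lines once the first transmission attempt is separated from the retransmissions. A standard bias--variance argument then gives the theorem. The proof is self-contained and keeps the original assumptions, learning rate and number of local steps. It also lowers every coefficient of the bound and removes one of its two outage terms.
\\\\
\noindent{\bfseries Keywords}$-$ Federated learning, transmission outage, retransmission, quantization error, convergence rate.
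\end{abstract}

\section{Introduction}

The \texttt{FedAvg} algorithm \cite{mcmahan} trains a shared model by letting a few sampled clients run local stochastic gradient descent (SGD) and averaging their updates. Over a wireless uplink, the updates are quantized and some of them are lost. Both the number of averaged updates and the distribution of their senders then depend on the channel.

Wang, Xu, Shi and Chang \cite[Theorem 1]{fedtoe} quantified these effects in the convergence theorem that underlies their \texttt{FedTOE} scheme. The delicate part of that theorem is the error due to client sampling. It is shown to decrease with the \emph{effective} number $\bar K$ of received updates, although the aggregation weights are random, biased and dependent. We give a short proof of the whole theorem, including this dependence on $\bar K$.

\subsection{Related Works}

The closest work is \cite{fedtoe} itself. It obtains the mean aggregation weights by summing over client selections and outage patterns. It then bounds the second moment of the global update through a nested decomposition, whose cross terms require a further sum over the number of received updates. The later paper \cite{fedcote} studies the same retransmission protocol with general selection probabilities. However, its theorem concerns exact, unquantized gradients, and its sampling term is weighted by coefficients that sum to $1$ rather than $1/\bar K$. It therefore does not contain the theorem of \cite{fedtoe}.

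A second group of works treats client participation more abstractly. For example, \cite{fraboni} bounds the rate through the variances and covariances of the aggregation weights, for unbiased sampling with a prescribed covariance structure. The work \cite{wangji} allows arbitrary participation patterns, with heterogeneity constants that are common to all clients, while \cite{abc} weakens the noise and heterogeneity assumptions for uniform sampling without replacement. These results do not provide the client-by-client variance estimate needed under unequal outage probabilities and retransmission.

The optimization steps in our proof are known, and we rederive each of them. The bias--variance form of the descent inequality appears in \cite[Lemma 2]{biased}. Bounding the bias by a chi-square divergence follows \cite{fednova}, as does \cite{fedtoe}. The self-bounding estimate for the local drift is a version of a standard argument for local SGD; see \cite{scaffold,fednova} and \cite[Lemma 5]{fedtoe}.

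\subsection{Contributions}

\begin{enumerate}[(1)]
\item \textbf{A variance inequality under TO:} We show that the variance of the received average is at most four times the diagonal part of its second moment (Lemma \ref{lem:var}). The proof rests on two observations. The clients received at the first attempt are i.i.d., and a retransmission is unlikely unless there is a good chance of receiving a single update. We are not aware of an earlier statement of this inequality.

\item \textbf{A short proof of a stronger bound:} With this lemma, we derive \cite[Theorem 1]{fedtoe} from a single decomposition of the global update, without enumerating client sets or outage patterns. All coefficients decrease, and the term involving the spread of the TO probabilities disappears (Theorem \ref{thm:main} and Table \ref{tab:compare}).
\end{enumerate}

\textbf{Synopsis:} Section \ref{sec:model} recalls the model of \cite{fedtoe}. Section \ref{sec:analysis} states the results and compares them with the original ones, and Section \ref{sec:conclusion} closes the paper. The two appendices contain the complete proof.

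\section{System model}\label{sec:model}

\subsection{Federated Learning Algorithm}

A server and $N$ clients seek to minimize
\[
F(\vw)=\sum_{i=1}^N p_iF_i(\vw),\qquad \vw\in\mathbb{R}^m,
\]
where $p_i>0$ and $\sum_i p_i=1$. In round $r=1,\ldots,M$, the server makes $K$ independent draws $I=(i_1,\ldots,i_K)$ from the distribution $(p_1,\ldots,p_N)$ and broadcasts its model $\wb_{r-1}$. For draw $k$, client $i_k$ takes $E$ steps of SGD with learning rate $\gamma$ and mini-batches $\bm{\xi}_k^\ell$ of $b$ independent samples:
\begin{equation}\label{eq:local}
\vw_k^0=\wb_{r-1},\qquad
\vw_k^{\ell}=\vw_k^{\ell-1}-\gamma\nabla F_{i_k}(\vw_k^{\ell-1},\bm{\xi}_k^\ell),\quad \ell=1,\ldots,E.
\end{equation}
Its update is $\Delta\vw_k=\sum_{\ell=1}^E\nabla F_{i_k}(\vw_k^{\ell-1},\bm{\xi}_k^\ell)$. We suppress the index $r$ within a round. As in \cite{fedtoe}, each draw has its own independent mini-batches, quantization randomness and outages, even when a client is drawn more than once.\footnote{This independence is used in \cite[Appendix A]{fedtoe} and in the evaluation of the terms $G_1$ and $G_3$ in \cite[Appendix B]{fedtoe}.}

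\subsection{Quantized Transmission}

Client $i$ transmits $\mathcal{Q}(\Delta\vw_k)$. The quantizer keeps the sign of the $j$-th coordinate and randomly rounds its magnitude, without bias, to an adjacent point of a uniform grid of $2^{B_i}$ points on its range $[\underline w_{ij}^r,\bar w_{ij}^r]$. Unbiased rounding of $x\in[c,c']$ to an endpoint has variance $(x-c)(c'-x)\le(c'-c)^2/4$. Hence, given $i_k=i$ and the local computation,\footnote{If the ranges are random, $J_{ir}^2$ is replaced by its expectation in the results. The proof is unchanged, since $J_{ir}^2$ enters linearly.}
\begin{equation}\label{eq:quant}
\Ex[\mathcal{Q}(\Delta\vw_k)]=\Delta\vw_k,\qquad
\Ex\|\mathcal{Q}(\Delta\vw_k)-\Delta\vw_k\|^2\le
J_{ir}^2\triangleq\frac{\sum_{j=1}^m(\bar w_{ij}^r-\underline w_{ij}^r)^2}{4(2^{B_i}-1)^2}.
\end{equation}

\subsection{Transmission Outage}

A transmission by client $i$ fails with probability $q_i\in[0,1)$. Given $I$, the failures are independent of one another and of the transmitted vectors. We write $\bar q=\sum_ip_iq_i$. If all $K$ transmissions fail, the same $K$ messages are sent again, until at least one arrives. Let $\one_k\in\{0,1\}$ indicate that message $k$ arrives in the final attempt.

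Given $I$, the attempts are i.i.d. Thus $(\one_1,\ldots,\one_K)$ has the law of a single attempt conditioned on $\sum_k\one_k\ne0$, and is independent of the number of attempts. Expectations under this protocol are written $\Ex[\,\cdot\mid\sum_k\one_k\ne0]$ in \cite{fedtoe}; we write simply $\Ex[\,\cdot\,]$.

\subsection{Federated Learning with QE and TO}

The server averages the messages that it receives:
\begin{equation}\label{eq:global}
\wb_r=\wb_{r-1}-\gamma\sum_{k=1}^K\lambda_k\,\mathcal{Q}(\Delta\vw_k),
\qquad \lambda_k\triangleq\frac{\one_k}{\sum_{j=1}^K\one_j}.
\end{equation}
The coefficients used in \cite{fedtoe} are the following moments of these weights:
\begin{equation}\label{eq:weights}
\bar\beta_i\triangleq\Ex\Big[\sum_{k:\,i_k=i}\lambda_k\Big],\qquad
\bar\alpha_i\triangleq\Ex\Big[\sum_{k:\,i_k=i}\lambda_k^2\Big],\qquad
\frac1{\bar K}\triangleq\Ex\Big[\frac{1}{\sum_k\one_k}\Big].
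\end{equation}
Since $\sum_k\lambda_k=1$ and $\sum_k\lambda_k^2=1/\sum_k\one_k$, we have $\sum_i\bar\beta_i=1$ and $\sum_i\bar\alpha_i=1/\bar K$. The deviation of the mean weights from the intended ones is measured by $\chisq\triangleq\sum_i(\bar\beta_i-p_i)^2/p_i$.

\section{Performance analysis}\label{sec:analysis}

\subsection{Assumptions}

We work under the three assumptions of \cite{fedtoe}.

\begin{assumption}\label{as:smooth}
Every $F_i$ satisfies $F_i\ge\underline F>-\infty$ and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:sgd}
The gradient of one sample of client $i$ at $\vw$ has mean $\nabla F_i(\vw)$ and variance at most $\sigma^2$. A mini-batch gradient therefore has variance at most $\sigma^2/b$.
\end{assumption}

\begin{assumption}\label{as:het}
For every client $i$, $\Ex\|\nabla F_i(\vw)-\nabla F(\vw)\|^2\le D_i^2$.
\end{assumption}

Assumption \ref{as:het} is needed only at the global iterates. For a random vector, the variance means $\Var(\vx)=\Ex\|\vx-\Ex\vx\|^2$. It satisfies
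\begin{equation}\label{eq:varsum}
\Var(\vx+\vx')\le2\Var(\vx)+2\Var(\vx')\le2\Var(\vx)+2\,\Ex\|\vx'\|^2.
\end{equation}

\subsection{Theoretical results}

The law of the aggregation weights enters the proof only through \eqref{eq:weights} and the next lemma.

\begin{lemma}\label{lem:var}
For any fixed vectors $\vx_1,\ldots,\vx_N$,
\begin{equation}\label{eq:var}
\Var\Big(\sum_{k=1}^K\lambda_k\vx_{i_k}\Big)\le4\sum_{i=1}^N\bar\alpha_i\|\vx_i\|^2.
\end{equation}
\end{lemma}

\emph{Proof:} See Appendix \ref{app:var}. \hfill$\blacksquare$

\medskip
Jensen's inequality alone would give the bound $\sum_i\bar\beta_i\|\vx_i\|^2$, whose weights sum to $1$. The weights in \eqref{eq:var} sum to $4/\bar K$, however unequal the TO probabilities are. This leads to our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:smooth}--\ref{as:het} hold, and let $T=ME\ge\max\{\bar K^3,1/\bar K\}$, $\gamma=\bar K^{1/2}/(8LT^{1/2})$ and $E\le T^{1/4}/\bar K^{3/4}$. Then
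\begin{align}
\frac1M\sum_{r=1}^M\Ex\|\nabla F(\wb_{r-1})\|^2
\le{}&\frac{160L\,(\Ex[F(\wb_0)]-\underline F)}{9(T\bar K)^{1/2}}
+\frac{1}{3(T\bar K)^{1/2}}\frac{\sigma^2}{b}
+\underbrace{\frac{5\bar K^{1/2}}{18T^{3/2}}\sum_{r=1}^M\sum_{i=1}^N\bar\alpha_iJ_{ir}^2}_{\text{\rm(a) quantization}}\notag\\
&+\underbrace{\frac{10}{9(T\bar K)^{1/4}}\sum_{i=1}^N\bar\alpha_iD_i^2}_{\text{\rm(b) client sampling}}
+\underbrace{\frac{1}{9(T\bar K)^{1/2}}\sum_{i=1}^N\bar\beta_iD_i^2}_{\text{\rm(c) local drift}}
+\underbrace{\frac{20}{9}\chisq\sum_{i=1}^Np_iD_i^2}_{\text{\rm(d) outage bias}}.\label{eq:main}
\end{align}
\end{theorem}

\emph{Proof:} See Appendix \ref{app:main}. \hfill$\blacksquare$

\begin{table}[t]
\centering
\caption{Coefficients of the two bounds, with $\epsilon=(T\bar K)^{-1/4}$ and $q_{\max}=\max_iq_i$.}\label{tab:compare}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cl|c|c}
\hline
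&\textbf{Quantity}&\textbf{\cite[Theorem 1]{fedtoe}}&\textbf{Theorem \ref{thm:main}}\\ \hline
&$L(\Ex[F(\wb_0)]-\underline F)$&$\frac{496}{11}\epsilon^2$&$\frac{160}{9}\epsilon^2$\\
&$\sigma^2/b$&$\frac{39}{88}\epsilon^2+\frac1{88}\epsilon^3$&$\frac13\epsilon^2$\\
(a)&$\bar K^{1/2}T^{-3/2}\sum_r\sum_i\bar\alpha_iJ_{ir}^2$&$\frac{31}{88}$&$\frac5{18}$\\
(b)&$\sum_i\bar\alpha_iD_i^2$&$\frac{31}{22}\epsilon$&$\frac{10}9\epsilon$\\
(c)&$\sum_i\bar\beta_iD_i^2$&$\frac4{11}\epsilon^2+\frac1{22}\epsilon^3$&$\frac19\epsilon^2$\\
(d)&$\chisq\sum_ip_iD_i^2$&$\frac{62}{11}$&$\frac{20}9$\\
(e)&$\sum_ip_i(q_i-\bar q)^2D_i^2$&$\frac{31}{22}\epsilon\sum_{v=2}^K\binom Kv\frac{q_{\max}^{K-v}}{1-q_{\max}^K}$&$0$\\ \hline
\end{tabular}
\end{table}

\medskip
The hypotheses are those of \cite[Theorem 1]{fedtoe}. Every quantity in Table \ref{tab:compare} is non-negative, and our coefficient is the smaller one in every row. Thus Theorem \ref{thm:main} implies the original theorem term by term. Two further points follow from \eqref{eq:main}:
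\begin{itemize}
\item The term (e) is unnecessary. Unequal TO probabilities affect the bound only through $\bar\alpha_i$ and $\bar\beta_i$.
\item If all $q_i$ are equal, the weights $\lambda_k$ are independent of $I$. Then \eqref{eq:weights} gives $\bar\beta_i=p_i$ and $\bar\alpha_i=p_i/\bar K$, so the bias (d) vanishes and we obtain a sharper form of \cite[Corollary 1]{fedtoe}.
\end{itemize}

\begin{corollary}
If, in addition, $q_1=\cdots=q_N$, then
\begin{align*}
\frac1M\sum_{r=1}^M\Ex\|\nabla F(\wb_{r-1})\|^2
\le{}&\frac{160L\,(\Ex[F(\wb_0)]-\underline F)+3\sigma^2/b}{9(T\bar K)^{1/2}}
+\frac{5}{18T^{3/2}\bar K^{1/2}}\sum_{r=1}^M\sum_{i=1}^Np_iJ_{ir}^2\\
&+\Big(\frac{10}{9T^{1/4}\bar K^{5/4}}+\frac1{9(T\bar K)^{1/2}}\Big)\sum_{i=1}^Np_iD_i^2.
\end{align*}
\end{corollary}

\begin{remark}\rm
Treating retransmissions separately also repairs a step of the original proof. Put $\vd_i=\nabla F_i(\wb_{r-1})-\nabla F(\wb_{r-1})$. In \cite[Appendix B]{fedtoe}, the cross term $G_{24}=\Ex\sum_{j\ne k}\lambda_j\lambda_k\langle\vd_{i_j},\vd_{i_k}\rangle$ is bounded by a multiple of $\|\sum_ip_i(1-q_i)\vd_i\|^2$, by enlarging probabilities that multiply inner products of either sign. For $K=2$ and fixed $\vd_i$, expanding $1/(1-q_{i_1}q_{i_2})$ as a geometric series gives
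\[
G_{24}=\frac12\sum_{t\ge0}\Big\|\sum_ip_iq_i^t(1-q_i)\vd_i\Big\|^2.
\]
With $p_i=\frac13$, $(q_i)=(0,\frac14,\frac12)$ and $(\vd_i)=(1,-2,1)$, the term $t=0$ is zero and the term $t=1$ is positive. That intermediate inequality therefore fails, although the theorem stated in \cite{fedtoe} is true by Theorem \ref{thm:main}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have reduced the convergence theorem for FL under TO and QE to a variance inequality for the received average and a routine analysis of biased SGD. The resulting bound has smaller constants and one term fewer than the original. Like \cite[Theorem 1]{fedtoe}, it assumes a fixed TO probability for each client. The supplementary material of \cite{fedtoe} also considers probabilities that depend on the whole selected set. The clients received at the first attempt need not be i.i.d.\ in that setting, and we leave a counterpart of Lemma \ref{lem:var} for future work.

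\appendix
\section*{\huge Appendices}

\section{Proof of Lemma \ref{lem:var}}\label{app:var}

Let $\vy=\sum_k\lambda_k\vx_{i_k}$ and
\[
S\triangleq\sum_i\bar\alpha_i\|\vx_i\|^2=\Ex\sum_k\lambda_k^2\|\vx_{i_k}\|^2.
\]
Let $V$ be the number of messages that arrive at the \emph{first} attempt, and split $\vy$ into $\vy'=\vy\one_{\{V\ge1\}}$ and $\vy''=\vy\one_{\{V=0\}}$. By \eqref{eq:varsum}, it suffices to prove $\Var(\vy')\le S$ and $\Ex\|\vy''\|^2\le S$.

\subsection{The first attempt}

The $K$ pairs formed by $i_k$ and the outcome of its first transmission are i.i.d. Given these outcomes, the $V$ received vectors $\vx_{i_k}$ are therefore independent, with the common mean $\bm\mu=\sum_ip_i(1-q_i)\vx_i/(1-\bar q)$. When $V\ge1$, $\vy'$ is their average. In the expansion of $\Ex\|\vy'\|^2$, the diagonal terms contribute at most $S$, and each of the $V(V-1)$ cross terms has conditional mean $\|\bm\mu\|^2/V^2$. Hence
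\[
\Ex\vy'=\Pr(V\ge1)\,\bm\mu,\qquad
\Ex\|\vy'\|^2\le S+\Pr(V\ge2)\|\bm\mu\|^2.
\]
Given that $k$ is the smallest successful index, a second success has probability $1-\bar q^{K-k}\le\Pr(V\ge1)$. Thus $\Pr(V\ge2)\le\Pr(V\ge1)^2$, an elementary case of the inequality of \cite{bk}. It follows that $\Var(\vy')=\Ex\|\vy'\|^2-\|\Ex\vy'\|^2\le S$.

\subsection{Retransmissions}

Given $I$, the event $\{V=0\}$ has probability $\Pi=\prod_jq_{i_j}$ and is independent of the final weights. Therefore,
\[
\Ex[\one_{\{V=0\}}\lambda_k\mid I]
\le\Pi\,\frac{1-q_{i_k}}{1-\Pi}
\le\frac{(1-q_{i_k})\prod_{j\ne k}q_{i_j}}{1-\Pi}
=\Pr(\lambda_k=1\mid I)
\le\Ex[\lambda_k^2\mid I],
\]
where the first inequality uses $\lambda_k\le\one_k$, and the equality holds because $\lambda_k=1$ exactly when message $k$ is received alone. By Jensen's inequality,
\[
\Ex\|\vy''\|^2\le\Ex\sum_k\one_{\{V=0\}}\lambda_k\|\vx_{i_k}\|^2
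\le\Ex\sum_k\lambda_k^2\|\vx_{i_k}\|^2=S.
\]
This proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Set $\epsilon=(T\bar K)^{-1/4}$ and $\eta=\gamma EL$. The conditions on $T$, $\gamma$ and $E$ give
\begin{equation}\label{eq:params}
\epsilon\le1,\qquad \eta\le\frac\epsilon8,\qquad
\frac{\gamma L}{\bar K}=\frac{\epsilon^2}8,\qquad
\frac1{\gamma T}=8L\epsilon^2.
\end{equation}
Fix a round $r$. Until the final summation, expectations are conditional on the preceding rounds. Write $\vw=\wb_{r-1}$, $\vg=\nabla F(\vw)$ and $\vd_i=\nabla F_i(\vw)-\vg$, so that $\sum_ip_i\vd_i=\mathbf 0$.

\subsection{Proof of convergence rate}

The following lemma, proved in the next subsection, splits one message into a gradient, a zero-mean noise and a small drift.

\begin{lemma}\label{lem:local}
Each message can be written as $\frac1E\mathcal{Q}(\Delta\vw_k)=\vg+\vd_{i_k}+\vz_k+\ve_k$. Given $I$ and all outages, the vectors $\vz_k$ are independent with mean zero, and for $i=i_k$,
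\[
\Ex\|\vz_k\|^2\le\frac{\sigma^2}{bE}+\frac{J_{ir}^2}{E^2},\qquad
\Ex\|\ve_k\|^2\le\frac{\epsilon^2}{49}\Big(2\|\vg\|^2+2\|\vd_i\|^2+\frac{\sigma^2}b\Big).
\]
\end{lemma}

By \eqref{eq:global}, we have $\wb_r=\vw-\gamma E\vu$, where
\[
\vu=\vg+\vy+\vz+\ve,\qquad
\vy=\sum_k\lambda_k\vd_{i_k},\quad
\vz=\sum_k\lambda_k\vz_k,\quad
\ve=\sum_k\lambda_k\ve_k.
\]
Since $\nabla F$ is $L$-Lipschitz and $\eta\le1$,
\begin{align}
\frac{2(\Ex[F(\wb_r)]-F(\vw))}{\gamma E}
&\le-2\langle\vg,\Ex\vu\rangle+\eta\|\Ex\vu\|^2+\eta\Var(\vu)\notag\\
&\le-\|\vg\|^2+\|\Ex\vu-\vg\|^2+\eta\Var(\vu)\notag\\
&\le-\|\vg\|^2+2\|\Ex\vy\|^2+2\eta\Var(\vy)+2\eta\,\Ex\|\vz\|^2+\tfrac94\Ex\|\ve\|^2.\label{eq:descent}
\end{align}
For the last step, note that $\vz$ has mean zero given $I$ and the outages, which determine $\vy$. Thus $\Ex\vu-\vg=\Ex\vy+\Ex\ve$ and $\Var(\vy+\vz)=\Var(\vy)+\Ex\|\vz\|^2$. We then split off $\ve$ from the squared bias and from the variance as in \eqref{eq:varsum}, and use $2+2\eta\le\frac94$.

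With \eqref{eq:weights} and \eqref{eq:params}, the four error terms in \eqref{eq:descent} satisfy
\begin{align*}
2\|\Ex\vy\|^2&=2\Big\|\sum_i(\bar\beta_i-p_i)\vd_i\Big\|^2
\overset{(a)}{\le}2\chisq\sum_ip_i\|\vd_i\|^2,\\
2\eta\Var(\vy)&\overset{(b)}{\le}\epsilon\sum_i\bar\alpha_i\|\vd_i\|^2,\\
2\eta\,\Ex\|\vz\|^2&\overset{(c)}{=}2\eta\,\Ex\sum_k\lambda_k^2\|\vz_k\|^2
\le\frac{\epsilon^2}4\frac{\sigma^2}b+\frac{2\gamma L}E\sum_i\bar\alpha_iJ_{ir}^2,\\
\tfrac94\Ex\|\ve\|^2&\overset{(d)}{\le}\tfrac94\Ex\sum_k\lambda_k\|\ve_k\|^2
\le\frac{\epsilon^2}{20}\Big(2\|\vg\|^2+2\sum_i\bar\beta_i\|\vd_i\|^2+\frac{\sigma^2}b\Big),
\end{align*}
where (a) is the Cauchy--Schwarz inequality, (b) is Lemma \ref{lem:var}, (c) holds because the $\vz_k$ are conditionally independent and centered, and (d) is Jensen's inequality. The last two lines use the bounds of Lemma \ref{lem:local} and $\frac9{196}\le\frac1{20}$. Inserting these estimates into \eqref{eq:descent} and using $\epsilon\le1$ gives
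\begin{align*}
\frac9{10}\|\vg\|^2\le{}&\frac{2(F(\vw)-\Ex[F(\wb_r)])}{\gamma E}
+\frac{3\epsilon^2}{10}\frac{\sigma^2}b+\frac{2\gamma L}E\sum_i\bar\alpha_iJ_{ir}^2\\
&+\sum_i\Big(\epsilon\bar\alpha_i+\frac{\epsilon^2}{10}\bar\beta_i+2\chisq\,p_i\Big)\|\vd_i\|^2.
\end{align*}
Now take full expectations, apply Assumption \ref{as:het} and average over $r=1,\ldots,M$. The first term telescopes to at most
\[
\frac{2(\Ex[F(\wb_0)]-\underline F)}{\gamma T}=16L\epsilon^2(\Ex[F(\wb_0)]-\underline F),
\]
and the coefficient of $\sum_r\sum_i\bar\alpha_iJ_{ir}^2$ becomes $2\gamma L/T=\bar K^{1/2}/(4T^{3/2})$. Multiplying by $\frac{10}9$ yields \eqref{eq:main}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:local}}

Condition on $I$ and all outages, and let $i=i_k$. The $\ell$-th stochastic gradient in \eqref{eq:local} equals $\nabla F_i(\vw)+\vn^\ell+\ve^\ell$, where
\[
\vn^\ell=\nabla F_i(\vw_k^{\ell-1},\bm\xi_k^\ell)-\nabla F_i(\vw_k^{\ell-1}),\qquad
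\ve^\ell=\nabla F_i(\vw_k^{\ell-1})-\nabla F_i(\vw).
\]
The claimed decomposition therefore holds with
\[
\vz_k=\frac1E\Big(\sum_{\ell=1}^E\vn^\ell+\mathcal{Q}(\Delta\vw_k)-\Delta\vw_k\Big),\qquad
\ve_k=\frac1E\sum_{\ell=1}^E\ve^\ell.
\]
The vectors $\vz_k$ are independent because each depends only on the randomness of its own draw. By Assumption \ref{as:sgd} and \eqref{eq:quant}, the terms $\vn^1,\ldots,\vn^E,\mathcal{Q}(\Delta\vw_k)-\Delta\vw_k$ are martingale differences, and hence are centered and orthogonal. This gives $\Ex\vz_k=\mathbf 0$ and $\Ex\|\vz_k\|^2\le(E\sigma^2/b+J_{ir}^2)/E^2$.

For the drift, Assumption \ref{as:smooth} and \eqref{eq:local} give
\begin{equation}\label{eq:drift}
\|\ve^\ell\|\le L\|\vw_k^{\ell-1}-\vw\|
\le\gamma L\sum_{t<\ell}\big(\|\nabla F_i(\vw)+\vn^t\|+\|\ve^t\|\big).
\end{equation}
As $\vn^t$ is centered,
\[
\Ex\|\nabla F_i(\vw)+\vn^t\|^2\le2\|\vg\|^2+2\|\vd_i\|^2+\sigma^2/b\triangleq a^2.
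\]
Let $\rho=\max_{\ell\le E}(\Ex\|\ve^\ell\|^2)^{1/2}$, which is finite by induction on $\ell$ in \eqref{eq:drift}. Minkowski's inequality turns \eqref{eq:drift} into $\rho\le\eta(a+\rho)$. Since $\eta\le\epsilon/8\le1/8$, we get $\rho\le\epsilon a/7$, and so $\Ex\|\ve_k\|^2\le\rho^2\le\epsilon^2a^2/49$. \hfill$\blacksquare$

\end{document}
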